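\documentclass{amsart}

\usepackage{amssymb,mathtools}
\usepackage{tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\dxi}{\,\mathrm{d}\xi}

\begin{document}

\title[A componentwise proof for the dual IRLS scheme]{A componentwise proof of linear convergence for the dual IRLS scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Storn's theorem on the linear convergence of the dual IRLS scheme for graph $p$-Laplacians and $\ell^p$ regression. An inequality between real numbers shows that reweighting contracts each component of the duality gap. Its sum yields the convergence of the dual and of the primal energy, with explicit constants.
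\end{abstract}
\maketitle

\section{Introduction}
Semi-supervised learning with the graph $p$-Laplacian \cite{FCL22} and regression in $\ell^p$ \cite{APS19} both require the minimization of an energy of the form
\begin{align*}
\frac1p\sum_{\alpha=1}^M w_\alpha\,|(Bv)_\alpha|^p
\end{align*}
over an affine space. For large $p$, the classical iteratively reweighted least-squares (IRLS) or Ka\v{c}anov method can fail to converge \cite[Rem.~21]{DFTW20}. Building on work for PDEs \cite{BDS23,DS25}, Storn \cite{Sto26} applies the method to the dual problem instead. His main theorem states that the resulting dual IRLS (dIRLS) scheme converges linearly for a class of integrands that contains regularizations of $t^p/p$.

Two lines of argument are known for results of this type. The proof in \cite{Sto26} follows \cite{DFTW20,BDS23}. It transfers the assumptions to the conjugate integrand and then combines a relaxed energy, equivalences for a natural distance, and a weighted Young inequality; see \cite[Thm.~3.2]{HS22} for a variant with explicit constants. The shortest alternative that we know is the majorization--minimization argument, see \cite{VE80,Nes13}, \cite[Prop.~7]{Cha13}, and \cite[Prop.~2.2]{Mai13}. For the dIRLS scheme, it would construct a quadratic majorant of the dual energy, identify the new iterate as its constrained minimizer, establish strong convexity of the dual energy, and test with a suitable point between the old iterate and the solution. Both routes treat the dual energy first and leave the primal iterates to a further argument.

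Our proof rests on a different observation:
\begin{quote}
\emph{With the primal variable held fixed, reweighting contracts every single component of the duality gap.}
\end{quote}
This is a statement about two real numbers (Lemma~\ref{lem:scalar}), and the theorem follows by summing it. The assumptions are used as they stand, for the primal integrand. We need no minimization property of the iterates, no comparison point or free parameter, no optimality condition, and no strong duality. The primal estimate comes out of the same inequality.

Some ingredients are borrowed. The sign of the integral in \eqref{eq:identity} is the classical inequality behind the Ka\v{c}anov method, with the monotonicity reversed; see \cite{HJS97} and \cite[Lem.~3.1]{HS22}. The duality gap serves as an error estimator for Ka\v{c}anov schemes in \cite{BDS23,DS25,Sto26}. Bounding the progress of a dual method from below by the gap is the key idea of Shalev-Shwartz and Zhang \cite[Lem.~1]{SZ13} for dual coordinate ascent. A Fenchel gap with one variable held fixed is also contracted in the conditional gradient method of \cite[Lem.~3.1]{CX26}, for a different reason (see Remark~\ref{rem:overshoot}). We have not found Lemma~\ref{lem:scalar} in the literature.

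Section~\ref{sec:model} recalls the setting of \cite{Sto26}. Section~\ref{sec:dIRLS} introduces the duality gap and the scheme, proves the convergence theorem, and applies it to the regularized $p$-Dirichlet energy.

\section{The model problem}\label{sec:model}

\subsection{Minimization problem}
The data consist of a matrix $B\in\R^{M\times N}$, weights $w_\alpha>0$ for $\alpha\in\cA\coloneqq\{1,\dots,M\}$, vectors $f,g\in\R^N$, and a subspace $V_0\subset\R^N$ with
\begin{align}\label{eq:kernel}
\ker(B)\cap V_0=\{0\}.
\end{align}
The integrand $\phi$ is an N-function. This means that $\phi(t)=\int_0^t\phi'(\xi)\dxi$, where $\phi'$ is right-continuous, non-decreasing, and unbounded on $[0,\infty)$ and vanishes exactly at zero. We extend $\phi$ to an even and $\phi'$ to an odd function on $\R$. The task is to find the minimizer $u_g$ over $g+V_0$ of
\begin{align*}
J(v)\coloneqq\sum_{\alpha\in\cA}w_\alpha\,\phi\big((Bv)_\alpha\big)-f\cdot v.
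\end{align*}
Graph and hypergraph models as well as $\ell^p$ regression take this form \cite[Sec.~2.2]{Sto26}.

\subsection{The integrand}
We abbreviate $\psi(t)\coloneqq\phi'(t)/t$ for $t\neq0$.
\begin{assumption}[Integrand]\label{ass:phi}
The N-function $\phi$ has the following properties.
\begin{itemize}
\item[(a)] The function $\psi$ is non-decreasing on $(0,\infty)$.
\item[(b)] The limits $c_\phi\coloneqq\lim_{t\searrow0}\psi(t)$ and $C_\phi\coloneqq\lim_{t\to\infty}\psi(t)$ are positive and finite.
\item[(c)] There is a constant $K<\infty$ with
\begin{align*}
\frac{\phi'(s)-\phi'(t)}{s-t}\leq K\,\frac{\phi'(s)}{s}\qquad\text{for all }0\leq t<s.
\end{align*}
\end{itemize}
\end{assumption}
These are the hypotheses of \cite{Sto26}, except that uniform convexity as defined there also includes a lower bound in (c), which we do not need. The choice $t=0$ shows $K\geq1$. With $\psi(0)\coloneqq c_\phi$, the function $\psi$ is even and takes values in $[c_\phi,C_\phi]$. By (c), the derivative $\phi'$ has Lipschitz constant $KC_\phi$ on $[0,\infty)$. Since it is odd, we obtain
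\begin{align}\label{eq:Lipschitz}
|\phi'(s)-\phi'(t)|\leq KC_\phi\,|s-t|\qquad\text{for all }s,t\in\R.
\end{align}
Thus $\phi'(t)=\psi(t)t$ is continuous. It is also strictly increasing and unbounded in both directions, hence a bijection of $\R$.

\section{Dual IRLS scheme}\label{sec:dIRLS}

\subsection{Dual problem}
The conjugate $\phi^*(x)\coloneqq\sup_{t\in\R}(xt-\phi(t))$ is even, and its definition shows that the Fenchel--Young gap
\begin{align*}
\gamma(s,x)\coloneqq\phi(s)+\phi^*(x)-sx
\end{align*}
is non-negative. For $x=\phi'(t)$ the supremum is attained at $t$. Together with \eqref{eq:Lipschitz}, this gives for all $s,t\in\R$
\begin{align}\label{eq:gap}
\gamma\big(s,\phi'(t)\big)=\phi(s)-\phi(t)-\phi'(t)(s-t)\leq\frac{KC_\phi}{2}(s-t)^2.
\end{align}
The dual problem is to find the minimizer $\sigma$ of
\begin{align*}
J^*(\tau)\coloneqq\sum_{\alpha\in\cA}w_\alpha\,\phi^*(w_\alpha^{-1}\tau_\alpha)-\tau^\top Bg
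\end{align*}
over $\Sigma_f\coloneqq\{\tau\in\R^M\colon\tau^\top Bv=f\cdot v\text{ for all }v\in V_0\}$. Both $u_g$ and $\sigma$ exist, because $\Sigma_f\neq\emptyset$ by \eqref{eq:kernel} and because $\phi$ and $\phi^*$ are continuous and grow quadratically.

For $v\in g+V_0$ and $\tau\in\Sigma_f$ we have $\tau^\top B(v-g)=f\cdot(v-g)$. Hence the duality gap splits into its components as
\begin{align}\label{eq:G}
G(v,\tau)\coloneqq J(v)+f\cdot g+J^*(\tau)=\sum_{\alpha\in\cA}w_\alpha\,\gamma\big((Bv)_\alpha,w_\alpha^{-1}\tau_\alpha\big)\geq0.
\end{align}

\subsection{Dual IRLS}
Given $\sigma^n\in\R^M$, define $t^n_\alpha\in\R$ and the weights $a^n_\alpha$ by
\begin{align}\label{eq:weights}
\phi'(t^n_\alpha)=w_\alpha^{-1}\sigma^n_\alpha\qquad\text{and}\qquad a^n_\alpha\coloneqq w_\alpha\,\psi(t^n_\alpha)\qquad\text{for all }\alpha\in\cA.
\end{align}
One step of the dIRLS scheme finds $u_g^{n+1}\in g+V_0$ with
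\begin{align}\label{eq:solve}
\sum_{\alpha\in\cA}a^n_\alpha\,(Bu_g^{n+1})_\alpha\,(Bv)_\alpha=f\cdot v\qquad\text{for all }v\in V_0
\end{align}
and then sets
\begin{align}\label{eq:update}
\sigma^{n+1}_\alpha\coloneqq a^n_\alpha\,(Bu_g^{n+1})_\alpha\qquad\text{for all }\alpha\in\cA.
\end{align}
In \cite{Sto26} the weights are written as $|\sigma^n_\alpha|/(\phi^*)'(w_\alpha^{-1}|\sigma^n_\alpha|)$, extended by continuity to $\sigma^n_\alpha=0$. This agrees with \eqref{eq:weights}, since $(\phi^*)'=(\phi')^{-1}$ for every convex function $\phi\colon\R\to\R$ with bijective derivative \cite[Thm.~26.5]{Roc70}.

\begin{theorem}[Linear convergence]\label{thm:main}
Suppose that \eqref{eq:kernel} and Assumption~\ref{ass:phi} hold, and set
\begin{align*}
\kappa\coloneqq\frac{c_\phi}{KC_\phi}\in(0,1]\qquad\text{and}\qquad q\coloneqq\frac{1-\kappa}{1+\kappa}.
\end{align*}
For every $\sigma^0\in\R^M$, the scheme \eqref{eq:weights}--\eqref{eq:update} is well-defined and $\sigma^n\in\Sigma_f$ for $n\geq1$. If also $\sigma^0\in\Sigma_f$, then all $n\in\mathbb{N}_0$ satisfy
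\begin{align}
J^*(\sigma^n)-J^*(\sigma)&\leq q^n\big(J^*(\sigma^0)-J^*(\sigma)\big),\label{eq:dualRate}\\
J(u_g^{n+1})-J(u_g)&\leq\frac{1}{2\kappa}\big(J^*(\sigma^n)-J^*(\sigma)\big).\label{eq:primalRate}
\end{align}
\end{theorem}
Since $q\leq1-\kappa$, the bound \eqref{eq:dualRate} contains the main theorem of \cite{Sto26} (``Convergence of the dIRLS scheme'' in Section~3.2 there), with the explicit constant $C_\textup{uc}=1/K$. The bound \eqref{eq:primalRate} is the energy estimate of the subsequent theorem on the primal variable. Both follow from the next lemma, which is illustrated in Figure~\ref{fig:areas}.

\begin{lemma}[Reweighting contracts the gap]\label{lem:scalar}
Under Assumption~\ref{ass:phi}, we have
\begin{align*}
\gamma\big(s,\psi(t)s\big)\leq q\,\gamma\big(s,\phi'(t)\big)\qquad\text{for all }s,t\in\R.
\end{align*}
\end{lemma}
\begin{proof}
Let $a\coloneqq\psi(t)$ and choose $r\in\R$ with $\phi'(r)=as$. As $\phi'(t)=at$, the identity in \eqref{eq:gap} yields
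\begin{align}\label{eq:identity}
\begin{aligned}
\gamma(s,at)-\gamma(s,as)&=\phi(r)-\phi(t)-at(s-t)+as(s-r)\\
&=\frac a2(s-t)^2+\frac a2(s-r)^2+\int_{|t|}^{|r|}\big(\psi(\xi)-a\big)\,\xi\dxi.
\end{aligned}
\end{align}
Here we used that the integral equals $\phi(r)-\phi(t)-\frac a2(r^2-t^2)$. It is non-negative, because $\psi(\xi)\geq a$ for $\xi\geq|t|$ and $\psi(\xi)\leq a$ for $0\leq\xi\leq|t|$. Applying $a\geq c_\phi$ and the inequality in \eqref{eq:gap} to each of the two squares gives
\begin{align*}
\gamma(s,at)-\gamma(s,as)\geq\kappa\,\gamma(s,at)+\kappa\,\gamma(s,as),
\end{align*}
which is the claim.
\end{proof}

\begin{figure}
\begin{tikzpicture}[xscale=1.7,yscale=0.8]
\fill[gray!20] (1,0.5) -- (4,0.5) -- (4,2) -- cycle;
\fill[gray!45] (2.372,1.186) -- (4,2) -- (2.372,2) -- cycle;
\fill[gray!80] (2.372,2) -- plot[domain=2.372:4] (\x,{0.25*\x*(1+\x)}) -- (4,2) -- cycle;
\draw[thick,->] (0,0) -- (4.6,0) node[right] {$\xi$};
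\draw[thick,->] (0,0) -- (0,5.4);
\draw[thick] plot[domain=0:4.1,samples=50] (\x,{0.25*\x*(1+\x)}) node[right] {$\phi'(\xi)$};
\draw (0,0) -- (4.4,2.2) node[right] {$a\xi$};
\draw[dashed] (0,0.5) node[left] {$at$} -- (4,0.5);
\draw[dashed] (0,2) node[left] {$as$} -- (4,2);
\draw[dashed] (1,0) node[below] {$t$} -- (1,0.5);
\draw[dashed] (2.372,0) node[below] {$r$} -- (2.372,2);
\draw[dashed] (4,0) node[below] {$s$} -- (4,5);
\node[fill=white,inner sep=1.5pt] at (3.5,2.65) {$\gamma(s,as)$};
\end{tikzpicture}
\caption{Identity \eqref{eq:identity} for $0<t<s$. The gap $\gamma(s,at)$ is the area between the level $at$ and the graph of $\phi'$ over $[t,s]$. Reweighting removes the two shaded triangles and the white sliver. Only the dark region remains.}\label{fig:areas}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights $a^n_\alpha$ are positive, so \eqref{eq:kernel} makes \eqref{eq:solve} a positive definite linear system on $V_0$. By \eqref{eq:update}, this system says that $\sigma^{n+1}\in\Sigma_f$.

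Let $\sigma^n\in\Sigma_f$ and write $v\coloneqq u_g^{n+1}$. We apply Lemma~\ref{lem:scalar} with $s=(Bv)_\alpha$ and $t=t^n_\alpha$, for which $\phi'(t)=w_\alpha^{-1}\sigma^n_\alpha$ and $\psi(t)s=w_\alpha^{-1}\sigma^{n+1}_\alpha$. Multiplying by $w_\alpha$ and summing, we obtain from \eqref{eq:G}
\begin{align*}
G(v,\sigma^{n+1})\leq q\,G(v,\sigma^n).
\end{align*}
With $E_k\coloneqq J^*(\sigma^k)-J^*(\sigma)$ we have $G(v,\sigma^k)=E_k+G(v,\sigma)$, so this reads
\begin{align*}
E_{n+1}+(1-q)\,G(v,\sigma)\leq q\,E_n.
\end{align*}
Both terms on the left are non-negative. Dropping the second proves \eqref{eq:dualRate}. Dropping the first proves \eqref{eq:primalRate}, since
\begin{equation*}
J(v)-J(u_g)=G(v,\sigma)-G(u_g,\sigma)\leq G(v,\sigma)\leq\frac{q}{1-q}E_n=\frac{1-\kappa}{2\kappa}E_n.\qedhere
\end{equation*}
\end{proof}

\begin{remark}[Overshooting]\label{rem:overshoot}
The convex function $\gamma(s,\cdot)$ vanishes at $\phi'(s)$. An update that moves a fixed fraction of the way towards this point therefore contracts the gap, which is the argument of \cite[Lem.~3.1]{CX26}. Reweighting is not of this type. If $-t<s<0$ and $\psi(s)<\psi(t)$, then $\psi(t)s<\phi'(s)<\phi'(t)$, so the update jumps past $\phi'(s)$. Identity \eqref{eq:identity} holds for all signs and covers this case.
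\end{remark}

\subsection{Regularization}
Theorem~\ref{thm:main} is now proved. We close with its application to $\phi(t)=|t|^p/p$ with $p>2$, which violates Assumption~\ref{ass:phi}\,(b). Let $J$ and $u_g$ refer to this integrand. Following \cite{DFTW20,Sto26}, we fix an interval $\delta=[\delta_-,\delta_+]\subset(0,\infty)$ and define $\phi_\delta$ by
\begin{align*}
\phi_\delta'(t)=\psi_\delta(t)\,t,\qquad\psi_\delta(t)\coloneqq(\delta_-\vee|t|\wedge\delta_+)^{p-2},\qquad\phi_\delta(\delta_-)=\phi(\delta_-).
\end{align*}
This is an N-function up to an additive constant, which affects neither the iterates nor any energy difference. For $s>0$ we have $\phi_\delta''\leq(p-1)\psi_\delta(s)$ almost everywhere in $(0,s)$. Thus Assumption~\ref{ass:phi} holds with $K=p-1$, and Theorem~\ref{thm:main} applies to the corresponding energies $J_\delta$ and $J_\delta^*$ with
\begin{align*}
\kappa=\frac{1}{p-1}\Big(\frac{\delta_-}{\delta_+}\Big)^{p-2}.
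\end{align*}
Consequently, the scheme reaches any prescribed tolerance. This is shown in \cite{Sto26} for a natural distance; we state it for the unregularized energy.

\begin{corollary}[Prescribed tolerance]
Suppose that \eqref{eq:kernel} holds. There is an $R\geq1$, independent of $\delta$, with the following property. Let $\delta_-\leq1$ and $\delta_+\geq R$, and run the scheme for $\phi_\delta$ from some $\sigma^0\in\Sigma_f$. Then, as soon as $\eta_n\coloneqq(2\kappa)^{-1}q^n\big(J^*_\delta(\sigma^0)-\min_{\Sigma_f}J_\delta^*\big)\leq1$, we have
\begin{align*}
J(u_g^{n+1})-J(u_g)\leq\eta_n+\frac{\delta_-^p}{2}\sum_{\alpha\in\cA}w_\alpha.
\end{align*}
\end{corollary}
\begin{proof}
The even function $\phi-\phi_\delta$ decreases on $[0,\delta_-]$ from the value $(\frac12-\frac1p)\delta_-^p$ to zero, vanishes on $\delta$, and increases afterwards. Hence $\phi_\delta\leq\phi$ on $\R$, and $\phi\leq\phi_\delta+\delta_-^p/2$ on $[-\delta_+,\delta_+]$. The first bound and Theorem~\ref{thm:main} give
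\begin{align}\label{eq:sublevel}
J_\delta(u_g^{n+1})\leq\min_{g+V_0}J_\delta+\eta_n\leq J(u_g)+\eta_n.
\end{align}
Since $1\in\delta$, the function $\phi_\delta(t)-t^2/2$ is minimal at $|t|=1$, so $\phi_\delta(t)\geq(t^2-1)/2$. By \eqref{eq:kernel}, the sublevel sets $\{v\in g+V_0\colon J_\delta(v)\leq J(u_g)+1\}$ are therefore bounded uniformly in $\delta\ni1$. Let $R\geq1$ bound all components $|(Bv)_\alpha|$ on these sets. Then $\eta_n\leq1$ implies $|(Bu_g^{n+1})_\alpha|\leq\delta_+$ for all $\alpha\in\cA$, and the second bound turns \eqref{eq:sublevel} into the claim.
\end{proof}

\begin{thebibliography}{DFTW20}
\small

\bibitem[APS19]{APS19}
D.~Adil, R.~Peng, and S.~Sachdeva.
Fast, provably convergent IRLS algorithm for $p$-norm linear regression.
\emph{Advances in Neural Information Processing Systems} 32 (2019).

\bibitem[BDS23]{BDS23}
A.~Kh.~Balci, L.~Diening, and J.~Storn.
Relaxed Ka\v{c}anov scheme for the $p$-Laplacian with large exponent.
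\emph{SIAM J. Numer. Anal.} 61 (2023). arXiv:2210.06402.

\bibitem[Cha13]{Cha13}
K.~N.~Chaudhury.
On the convergence of the IRLS algorithm in non-local patch regression.
2013. arXiv:1303.0417.

\bibitem[CX26]{CX26}
L.~Chen and Z.~Xu.
Acceleration of generalized conditional gradient methods.
2026. arXiv:2610.25473.

\bibitem[DFTW20]{DFTW20}
L.~Diening, M.~Fornasier, R.~Tomasi, and M.~Wank.
A relaxed Ka\v{c}anov iteration for the $p$-Poisson problem.
\emph{Numer. Math.} 145 (2020), 1--34.

\bibitem[DS25]{DS25}
L.~Diening and J.~Storn.
Guaranteed upper bounds for iteration errors and modified Ka\v{c}anov schemes via discrete duality.
2025. arXiv:2501.16850.

\bibitem[FCL22]{FCL22}
M.~Flores, J.~Calder, and G.~Lerman.
Analysis and algorithms for $\ell_p$-based semi-supervised learning on graphs.
\emph{Appl. Comput. Harmon. Anal.} 60 (2022), 77--122.

\bibitem[HJS97]{HJS97}
W.~Han, S.~Jensen, and I.~Shimansky.
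The Ka\v{c}anov method for some nonlinear problems.
\emph{Appl. Numer. Math.} 24 (1997), 57--79.

\bibitem[HS22]{HS22}
P.~Heid and E.~S\"uli.
On the convergence rate of the Ka\v{c}anov scheme for shear-thinning fluids.
\emph{Calcolo} 59 (2022). arXiv:2101.01398.

\bibitem[Mai13]{Mai13}
J.~Mairal.
Optimization with first-order surrogate functions.
\emph{International Conference on Machine Learning} (2013). arXiv:1305.3120.

\bibitem[Nes13]{Nes13}
Yu.~Nesterov.
Gradient methods for minimizing composite functions.
\emph{Math. Program.} 140 (2013), 125--161.

\bibitem[Roc70]{Roc70}
R.~T.~Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[SZ13]{SZ13}
S.~Shalev-Shwartz and T.~Zhang.
Stochastic dual coordinate ascent methods for regularized loss minimization.
\emph{J. Mach. Learn. Res.} 14 (2013), 567--599. arXiv:1209.1873.

\bibitem[Sto26]{Sto26}
J.~Storn.
The dual IRLS scheme for (hyper-)graph $p$-Laplacians and $\ell^p$ regression with large exponents.
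2026. arXiv:2603.26061.

\bibitem[VE80]{VE80}
H.~Voss and U.~Eckhardt.
Linear convergence of generalized Weiszfeld's method.
\emph{Computing} 25 (1980), 243--251.

\end{thebibliography}

\end{document}
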